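\documentclass[10pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\oQ}{\overline Q}
\newcommand{\oV}{\overline V}
\newcommand{\bs}{\bar\sigma}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\test}{\mathsf{test}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\sub}{\mathsf{sub}}
\newcommand{\hi}{\mathsf{hi}}
\newcommand{\lo}{\mathsf{lo}}
\newcommand{\md}{\mathsf{mid}}
\title{Worst-Case Regret Lower Bounds for Randomized Least-Squares\\ Value Iteration with Any Noise Profile}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how much regret is forced by independent value perturbations in tabular finite-horizon Markov Decision Processes. We consider randomized least-squares value iteration (RLSVI), with or without clipping, and let its noise level be an arbitrary nonincreasing function of the visit count. For large $H$, $S$ and $T$, every such algorithm has worst-case regret $\tilde\Omega(H^{5/4}S^{3/4}\sqrt{AT})$. This exceeds the minimax rate by $(HS)^{1/4}$, and none of the exponents can be increased.
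\end{abstract}

\section{Introduction}
We study the worst-case cost of exploring by randomization in reinforcement learning. RLSVI \cite{osband16,osband19} adds an independent Gaussian perturbation to each entry of the Bellman backup and then acts greedily. For an MDP with $S$ states, $A$ actions and horizon $H$, Russo \cite{russo} bounded its regret over $T$ steps by $\tilde O(H^{5/2}S^{3/2}\sqrt{AT})$. Agrawal, Chen and Jiang \cite{acj} clipped the values of rarely visited pairs and obtained $\tilde O(H^2S\sqrt{AT})$ for the resulting algorithm, C-RLSVI. The minimax rate is $\tilde\Theta(H\sqrt{SAT})$ \cite{azar,domingues}.\footnote{Tildes hide logarithmic factors.} They attributed most of the remaining gap to the size of the noise, and asked whether RLSVI can close it.

A negative answer has to exclude more than one variance formula. Clipping removes the failures caused by a bad start. The noise could also be large at small counts and then fall quickly, stay flat, or be switched off. We show that no such choice reaches the minimax rate.

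\paragraph{Significance of Our Results}
\begin{itemize}
\item The bound $\tilde\Omega(H^{5/4}S^{3/4}\sqrt{AT})$ holds for every nonincreasing noise profile and every clipping threshold, even when both are chosen with knowledge of $H,S,A,T$. It answers the question of \cite{acj} in the negative for this whole class.
\item The bound is sharp in all four parameters. Up to logarithms, the price of independent count-based Gaussian noise is exactly $(HS)^{1/4}$.
\item The obstruction does not come from the prior or the initialization. A fixed MDP can make the algorithm's own visit counts amplify sampling errors that lie far below the injected noise.
\end{itemize}

\paragraph{Related Works}
Randomized methods attain the minimax rate when all entries share one random seed \cite{xiong}, or when the best of several posterior samples is used \cite{tiapkin}. A deterministic bonus of order $1/n$ also suffices \cite{leeoh}. Unmodified posterior sampling is minimax optimal in Bayesian regret \cite{goo}, a weaker criterion than the one used here.

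The closest lower bounds concern Thompson sampling in bandits. Hamidi and Bayati \cite{hamidi} stack many biased blocks, so that their biases add up while their perturbations average out. Our final step uses this idea. Zhang and Combes \cite{zhangcombes} exploit the same averaging in combinatorial semi-bandits. The downward bias of adaptively collected means is studied in \cite{nie,shin}. Computing such a bias by differentiating the likelihood and averaging over the parameter is a classical device of sequential analysis, associated with Woodroofe; see \cite{lai}.

\section{Preliminaries}
\paragraph{Markov Decision Processes}
We use the time-inhomogeneous episodic model of \cite{acj}. There are $H$ layers of $S$ states, $A$ actions, a fixed initial state $s_1$, and possibly random rewards in $[0,1]$. A state carries its layer $h$ with it. A \emph{pair} $z=(s,a)$ has mean reward $R(z)$ and transition law $P(z)$. We write $V^*,Q^*$ for the optimal values and $\gap(z)=V^*(s)-Q^*(z)$. A construction with fewer than $S$ states in a layer is padded with unreachable states, which we ignore.

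\paragraph{Regret}
The agent plays policies $\pi^1,\dots,\pi^K$, and $T=KH$. Its worst-case expected regret is
\[
\mathfrak R=\sup_{\text{MDPs}}\ \E\sum_{k=1}^K\big(V^*(s_1)-V^{\pi^k}(s_1)\big).
\]
The expectation equals the expected sum of the gaps of all pairs played. A lower bound on $\mathfrak R$ also limits guarantees that hold with probability $1-1/T$.

\paragraph{Empirical MDP}
Let $n(z)$ be the number of plays of $z$ before the current episode. As in \cite{acj}, $\hat R(z)$ and $\hat P(z)$ are the total reward and the transition counts divided by $n(z)+1$.

\section{C-RLSVI with a General Noise Profile}
Call a positive sequence $(c_k)$ \emph{slowly growing} if $c_k$ is nondecreasing and $c_k/\log(2k)$ is nonincreasing. Constant sequences qualify.

\begin{definition}[Tuning]
A tuning consists of a nonincreasing profile $\sigma:\{0,1,\dots\}\to[0,\infty)$, slowly growing multipliers $\lambda_k$, and thresholds $\alpha_k$ that are either slowly growing or identically $-1$ (no clipping). All of these may depend on $H,S,A,K$.
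\end{definition}

In episode $k$ the algorithm draws independent noises $w(z)\sim\mathcal N(0,\lambda_k^2\sigma(n(z))^2)$. Working backwards from terminal value zero, it computes
\[
\oQ(z)=\begin{cases}H-h+1,&n(z)\le\alpha_k,\\ \hat R(z)+\langle\hat P(z),\oV\rangle+w(z),&n(z)>\alpha_k,\end{cases}
\qquad \oV(s)=\max_a\oQ(s,a).
\]
It plays the greedy policy, breaking ties by a fixed rule. The algorithm of \cite{acj} has $\sigma(n)\propto(n+1)^{-1/2}$, with $\lambda_k^2$ and $\alpha_k$ proportional to $\log(2HSAk)$. Removing the clipping gives the algorithm of \cite{russo}.

\section{Main Result}
\begin{thm}\label{thm:main}
There is an absolute constant $C_0$ with the following property. Suppose that $A\ge3$, $\min(H,S)\ge(\log K)^{C_0}$ and $K\ge(HSA)^{C_0}$. Then every tuning satisfies
\[
\mathfrak R\ \ge\ \frac{H^{5/4}S^{3/4}\sqrt{AT}}{(\log K)^{C_0}}.
\]
\end{thm}

Theorem~\ref{thm:main} is the contribution of this paper. We record the next statement only to show that the theorem is sharp. Its proof combines the optimism argument of \cite{russo,acj} with the $1/n$ bonus of \cite{leeoh}.

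\begin{prop}\label{prop:upper}
In the same range of parameters, some tuning has $\mathfrak R=\tilde O(H^{5/4}S^{3/4}\sqrt{AT})$.
\end{prop}

\paragraph{Comparison with Agrawal, Chen and Jiang \cite{acj}}
Their bound is $\sqrt{HS}$ above the minimax rate. Theorem~\ref{thm:main} shows that a factor $(HS)^{1/4}$ survives every retuning of their algorithm and every refinement of its analysis.

\paragraph{Comparison with Xiong et al.\ \cite{xiong}}
With a shared seed and value truncation, they obtain $\tilde O(H^{3/2}\sqrt{SAT})$ from count-based noise and $\tilde O(H\sqrt{SAT})$ from Bernstein-type noise. They motivate the shared seed by the cancellation of independent noises. Theorem~\ref{thm:main} proves that C-RLSVI with independent noise cannot match their $\sqrt S$ dependence.

\paragraph{Comparison with \cite{hamidi,zhangcombes}}
Their hard instances are built for a specified posterior, and exploit a mismatched model or the first few samples. Our algorithm is tuned first, and it may discard its early estimates by clipping. Its noise may also exceed the sampling error by a polynomial factor, so that a single decision is almost insensitive to that error. We must create a bias under these conditions.

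\section{Proof Outline}
This section gives the plan and ignores logarithms. The appendices contain the full proof. Put $n_0\approx K/((HS)^{3/2}A)$ and $\epsilon_0=H/\sqrt{n_0}$. The claimed bound is $K\epsilon_0$, and we assume that $\mathfrak R\ll K\epsilon_0$.

\subsection{Constraints on the Noise Profile}
Simple instances show that $\epsilon_0\lesssim\sigma(n_0)\ll\sqrt{HS}\,\epsilon_0$, and that $\sigma$ drops slightly at some count $x\gtrsim n_0$ (Appendix~\ref{app:profile}). No smoothness of $\sigma$ is needed.

\subsection{Bias in Terms of Visit Counts}
A \emph{coin} is a state that moves at random to a high or a low reward stream. We use $m\approx HS$ coins, each sampled about $n_0$ times. The optimal action leads to a random coin, so its noise is about $\sigma(n_0)/\sqrt m\ll\epsilon_0$. If the coins are underestimated by about $\epsilon_0$ on average, this action is abandoned.

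Suppose a coin has outcomes $\pm1$ with mean $\mu=\tanh\vartheta$ and is sampled a random number $n$ of times. Then
\[
\E_\vartheta[\hat\mu-\mu]=\frac{\partial}{\partial\vartheta}\,\E_\vartheta[1/n].
\]
It therefore suffices to make $n$ grow noticeably when $\vartheta$ increases by about $n_0^{-1/2}$.

\subsection{Amplification}
Such a change may shift the probability of a decision by only $(HS)^{-1/2}$. We amplify it with a sequence of two-action states called \emph{relays}. The maximum of two noisy values has a positive mean, which shrinks as their counts grow. One relay feeds these counts through transitions that involve no maximum, and the next relay sees the maxima. An imbalance in the plays of one relay then produces twice that imbalance at the next. Logarithmically many relays suffice, and the last one controls how often the coin is sampled (Appendix~\ref{app:test}).

\subsection{Final Regret Bound}
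The relays lie behind a costly action, which stays attractive only until certain counts pass $x$. After that the coins are almost never sampled. Their bias persists, and the algorithm loses about $\epsilon_0$ per episode (Appendix~\ref{app:final}).

\section{Discussions and Conclusions}
No count-based Gaussian tuning of RLSVI is minimax optimal, and the best one loses $(HS)^{1/4}$ up to logarithms. The statement is asymptotic: our $C_0$ is very large and we have not tried to reduce it. The proof does not cover noise that depends on empirical variances, profiles that are not monotone, or multipliers that grow polynomially in $k$. We leave these cases open.

\appendix
\section{Notations, Constants and Conventions}
We fix
\begin{gather*}
L=\lceil100\log K\rceil,\quad W=L^{-2},\quad\theta=L^{-40},\quad\eta=L^{-41},\quad G=L^{240},\quad\ell=G^2,\quad M=G^4,\\
n_0=\Big\lceil\frac{K}{(HS)^{3/2}A}\Big\rceil,\quad\epsilon_0=\frac H{\sqrt{n_0}},\quad\kappa=\frac2{\log K},\quad r=K^{0.99}.
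\end{gather*}
Note that $K\epsilon_0\asymp H^{5/4}S^{3/4}\sqrt{AT}$. In Appendices \ref{app:profile}--\ref{app:final} we fix a tuning and assume, for a contradiction, that
\begin{equation}\label{eq:hyp}
\mathfrak R\le\bar R:=K\epsilon_0/M^3.
\end{equation}

The letters $c,C$ denote positive absolute constants, and $\Phi$ is the standard normal distribution function. We write $X\lessapprox Y$ if $X\le(HSA)^CY$ with $C$ independent of $C_0$. For example, $\bar R\lessapprox\sqrt K$. We take $C_0$ so large that $H,S\ge M^3$, that $L$ exceeds every absolute constant needed, and that every factor hidden by $\lessapprox$ is below $K^{0.001}$.

Extend the profile by $\sigma(u)=\sigma(\lceil u\rceil)$, and rescale so that $\lambda_K=1$. Slow growth gives
\begin{equation}\label{eq:slow}
\tfrac12\le\lambda_k\le\lambda_{k'}\le\lambda_k(k'/k)^\kappa\qquad(\sqrt K\le k\le k'\le K).
\end{equation}
Put $e(z)=\hat R(z)-R(z)+\langle\hat P(z)-P(z),V^*\rangle$. At an unclipped pair,
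\begin{equation}\label{eq:sim}
\oQ(z)-Q^*(z)=w(z)+e(z)+\langle\hat P(z),\oV-V^*\rangle.
\end{equation}

``W.h.p.'' means outside an event of probability at most $K^{-10}$. We generate the outcomes of each pair in advance as an i.i.d.\ sequence. By Gaussian tails, the Azuma--Hoeffding inequality and a union bound, the following hold w.h.p.\ for all quantities used below.
\begin{itemize}
\item A conditionally centered Gaussian variable is at most $\sqrt L$ standard deviations in size.
\item For a fixed $[-1,1]$-valued function, its sum over any $j$ consecutive outcomes of a pair is within $2\sqrt{jL}$ of its mean.
\item A sum over episodes of bounded adapted variables is within $K^{0.6}$ of the sum of their conditional means.
\end{itemize}

\section{Constraints on the Noise Profile}\label{app:profile}

\begin{lemma}[Crude upper bound]\label{lem:crude}
We have $\alpha_K\le C\bar R$, and $\sigma(n)\le C\bar R/n$ for $K^{0.55}\le n\le K$.
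\end{lemma}
\begin{proof}
Use one state per layer. The only reward is $\delta$, paid by one action $a^*$ in the last layer. If $\alpha_K\ge K/2$, slow growth gives $\alpha_k\ge k$ for $k\le K/4$. These episodes are fully clipped, so their policies do not depend on $a^*$. With $\delta=1$ some $a^*$ then gives linear regret. Hence $\alpha_K<K/2$.

Fix $1\le n\le K$. Let $\delta=1$ if $n\le\alpha_K/2$, and $\delta=\min(1,\sigma(n))$ otherwise. It suffices to prove $n\delta\le C\bar R$. If this fails, the number $X$ of mistakes satisfies $\E X\le n/C$.

Consider an episode $k\ge\sqrt K$ in which $a^*$ is unclipped and at most $n$ mistakes have been made. A fixed wrong action has value at least $\delta$ with probability at least $\Phi(-2)$. Independently, $a^*$ has value below $\delta$ with probability at least $1/2$. By Markov's inequality, with probability at least $1/2$ all episodes after $3K/4$ are of this kind. So $\E X\ge cK$, a contradiction for large $C$.
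\end{proof}

\begin{lemma}[Lower bound on the noise]\label{lem:floor}
For $K^{0.6}\le n\le n_0$ we have $\sigma(n)\ge H/(L\sqrt n)$.
\end{lemma}
\begin{proof}
Suppose not. Take two paths $\hi$ and $\lo$ on which every action pays $1$ and $0$ respectively. The initial state moves to each with probability $1/4$, and otherwise to a state $v$. At $v$, actions 1 and 2 move to $\hi$ (outcome $+1$) or $\lo$ (outcome $-1$) with equal probability. The other actions move to $\lo$.

W.h.p., in fewer than $n$ episodes does the greedy policy use, on one of the paths, a pair with count at most $K^{0.55}$. In all other episodes $|\oV-V^*|\le1$ on both paths, by Lemma~\ref{lem:crude}. Suppose that in such an episode actions 1 and 2 both have count at least $n$, and that their mean outcomes differ by at least $2/\sqrt n$. Then the one with the lower mean is not played, because $(H-4)/\sqrt n>2H/n+2H/\sqrt{Ln}$.

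Consider the first time at which both counts are at least $n$. By the H\'ajek--R\'enyi inequality, with probability at least $3/4$ either this time never comes or both means are then within $4/\sqrt n$ of zero. In the second case one action has count exactly $n$, and the following events are conditionally independent.
\begin{itemize}
\item The mean of the other action stays above $-8/\sqrt n$ forever. The same inequality gives probability at least $15/16$.
\item The next $j$ outcomes of the first action sum to at most $-34\sqrt n$ for all $j\in[n,2n]$. The central limit theorem and Kolmogorov's inequality give probability at least $c$.
\end{itemize}
On both events the first action has mean at most $-10/\sqrt n$ at all counts in $[2n,3n]$, so its count never exceeds $3n$. Hence some fixed action $a\in\{1,2\}$ ends with count at most $3n$ with probability at least $c$.

This event involves only the first $3n$ outcomes of $a$. Raise their mean to $n^{-1/2}$. By Cauchy--Schwarz the event keeps probability at least $c^2(1-1/n)^{3n}\ge c'$. All other actions at $v$ now have gap at least $\epsilon_0/3$. The regret is at least $cK\epsilon_0$, contradicting \eqref{eq:hyp}.
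\end{proof}

The next lemma disposes of the initial transient. Call an MDP \emph{level} if its rewards are deterministic and at most $3/4$, and:
\begin{enumerate}
\item every state is reached with probability $\gtrapprox K^{-0.02}$ under every policy;
\item every action is either \emph{live}, with gap at most $K^{-0.48}$, or \emph{dead}, with gap at least $1/4$;
\item at a state with several live actions, $V^*$ varies by at most $K^{-0.48}$ over the successors of each of them.
\end{enumerate}
An episode is \emph{clean} if its greedy policy chooses a live action at every state.

\begin{lemma}[Warm-up]\label{lem:warm}
In a level MDP, with probability at least $1-K^{-0.02}$, all but $K^{0.6}$ episodes are clean, and every live pair has count at least $K^{0.8}$ from episode $K^{0.98}$ on.
\end{lemma}
\begin{proof}
An unclean episode has regret $\gtrapprox K^{-0.02}$. So their expected number is $\lessapprox K^{0.52}$, and Markov's inequality gives the first claim. By episode $K^{0.95}$ every state has w.h.p.\ been visited $\gtrapprox K^{0.93}$ times. From then on, an action that is the only live one at its state has count at least $K^{0.92}$.

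Let $p_z$ be the probability that a live pair $z$ has count below $K^{0.4}$ at episode $K^{0.95}$. Modify the MDP by replacing each reward at $z$ by $1$ with probability $K^{-0.4}$. The other actions at that state now have gap at least $K^{-0.4}/5$. With probability at least $1/4$, independently of the original run, none of the first $\lceil K^{0.4}\rceil$ rewards is replaced. The two runs then agree while the count is below $K^{0.4}$. Thus $\bar R\gtrapprox(p_z-K^{-10})K^{0.53}$, and $p_z\lessapprox K^{-0.03}$.

Now consider a later episode whose past satisfies these bounds, and in which some live pair has count below $K^{0.8}$. Let $z=(s,a)$ be such a pair in the deepest possible layer, with count $n\ge K^{0.4}$. Live pairs in deeper layers are unclipped. They have $|e|\lessapprox K^{-0.46}$, by their counts or by condition 3. Condition 3 also gives $|e(z)|\lessapprox1/n+K^{-0.48}$. If $z$ is unclipped, unrolling \eqref{eq:sim} along an optimal policy yields
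\[
\oQ(z)\ge V^*(s)+U-(HSA)^C(1/n+K^{-0.46}),
\]
where $U$ is a centered Gaussian. By Lemma~\ref{lem:floor}, its standard deviation is $\gtrapprox\max(n,K^{0.6})^{-1/2}$. So $\oV(s)\ge V^*(s)+K^{-0.41}$ with conditional probability at least $1/3$. If $z$ is clipped this holds surely, since rewards are at most $3/4$.

Call an episode \emph{thin} if its greedy policy uses some pair with count at most $K^{0.93}$. In an episode that is not thin, \eqref{eq:sim} and Lemma~\ref{lem:crude} give $\oV\le V^*+K^{-0.42}$ w.h.p. So the episode above is thin with conditional probability at least $1/4$. By condition 1 the expected number of thin episodes is $\lessapprox K^{0.95}$. Markov's inequality completes the proof.
\end{proof}

\begin{lemma}[Sharp upper bound]\label{lem:ceil}
For $K^{0.99}\le n\le K/(SA)$ we have $\sigma(n)\le B/n$, where $B:=C\bar R/(HSA)\le C\sqrt{HS}\,n_0\epsilon_0/M^3$.
\end{lemma}
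\begin{proof}
Let $\delta=\sigma(n)$, which is at most $K^{-0.48}$ by Lemma~\ref{lem:crude}. If $\delta<K^{-0.8}$ there is nothing to prove. Otherwise let the initial state move uniformly to one of $S$ parallel paths. On the paths all actions move forward. Action 1 pays $\delta$ and the others pay $0$. This MDP is level, and all its actions are live.

After the warm-up, $|\oV|\le1$ w.h.p., so the factors $n(z)/(n(z)+1)$ change an action value by at most $2\delta$. While a state has seen at most $(A-1)n$ mistakes, some wrong action there has count at most $n$. Its noise has standard deviation at least $\delta/2$, so it beats action 1 with probability at least $c$. The state is visited with probability $1/S$, independently of the noise. It therefore sees at least $c\min(An,K/S)=cAn$ mistakes in expectation. Hence $\bar R\ge cHSAn\delta$.
\end{proof}

\begin{lemma}[A count at which the profile drops]\label{lem:scale}
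There are an integer $x\ge n_0/2$ and a number $\bs>0$ such that:
\begin{enumerate}
\item[(a)] $\sigma(u)\ge\bs(x/u)^{2\kappa}$ for $1\le u\le x$, and $\sigma(u)\le\bs(x/u)^{2\kappa}$ for $x<u\le K$;
\item[(b)] $\sigma(u)\le C\bs$ for $u\ge\min(n_0,(1-4W)x)$;
\item[(c)] $x\bs\le B$ and $\bs\ge c\epsilon_0/L$.
\end{enumerate}
\end{lemma}
\begin{proof}
Lemmas \ref{lem:crude} and \ref{lem:floor} give $\sigma(n_0/2)\le K\sigma(n_0)$. The points $n_0(1-4W)^i$ with $0\le i\le L$ lie in $[n_0/2,n_0]$. So one of them, $x_0$, satisfies $\sigma((1-4W)x_0)\le2\sigma(x_0)$.

On $[1,K]$ the function $\psi(u)=\log(u^{2\kappa}\sigma(u))$ increases continuously between integers and jumps only downward. Its finite values form a set of measure at most $2\kappa\log K=4$. Choose $\psi_*\in(\psi(x_0)-5,\psi(x_0))$ outside this set. Once $\psi$ is below $\psi_*$, it stays below. It is below at $\lfloor K/(SA)\rfloor$, where $\sigma\le C\epsilon_0/(HM^3)$, because $\sigma(x_0)\ge\epsilon_0/L$. Hence there is an integer $x\in[x_0,K/(SA)]$ with $\psi>\psi_*$ on $[1,x]$ and $\psi<\psi_*$ on $(x,K]$.

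Put $\bs=e^{\psi_*}x^{-2\kappa}$. This gives (a). Since $e^{-9}\sigma(x_0)\le\bs\le\sigma(x)$, parts (b) and (c) follow.
\end{proof}

\section{The Hard Instance}\label{app:mdp}
\subsection{Parameters}
Define
\begin{gather*}
m=\lfloor H/4\rfloor\lfloor S/(4M)\rfloor,\quad k_0=32Mmx,\quad f=\frac\theta G,\quad p=\frac{4n_0}{Gx},\quad\Gamma=\frac HM,\quad\vartheta_0=\frac{L^4}{\sqrt{n_0}},\quad\Delta=\frac{\epsilon_0}{ML^{15}},\\
\sigma_*=\lambda_{k_0}\bs,\quad c_*=\Big(1-\frac\eta2\Big)\frac{\theta\sigma_*}{8\sqrt\pi},\quad\gamma=\frac{\eta\theta\sigma_*}{16\sqrt\pi},\quad\tau_*=f\sqrt{G\ell}\,\bs,\quad d=\frac{p\Gamma\vartheta_0}{\tau_*},\\
\nu_1=\frac{mn_0\epsilon_0}{M\bs},\qquad\nu_2=\theta mn_0,\qquad\zeta=\frac{\nu_1}{k_0}.
\end{gather*}
Put $d_j=2^jd$, and let $J$ be the largest integer with $d_J\le L^{-5}$. Substituting Lemma~\ref{lem:scale}(c) and $m\asymp HS/M$ gives
\begin{equation}\label{eq:sizes}
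\begin{gathered}
k_0\le K/10,\quad p\le8/G,\quad 1\lessapprox\zeta\le d/G^2,\quad d\le1/M,\quad \ell\le2^J,\quad J\le L,\\
K\lessapprox\nu_1\le\nu_2\le\theta k_0/M,\quad\Delta\le\Gamma\vartheta_0\le CL^5\bs/M,\quad\gamma\ge cL^{-81}\bs,\quad K^{-1/2}\lessapprox\bs\lessapprox K^{-1/2}.
\end{gathered}
\end{equation}

\subsection{States and Transitions}
The instance depends on $(\vartheta_1,\dots,\vartheta_m)\in[-\vartheta_0,\vartheta_0]^m$. A state has one live action unless we say otherwise. A \emph{highway} is a path with one state per layer that runs to layer $H$. There are seven highways. Three of them, $\hi$, $\lo$ and $\md$, have no exits.

\paragraph{Modules}
For each base layer $h\in\{4,\dots,3+\lfloor H/4\rfloor\}$ there are $\lfloor S/(4M)\rfloor$ modules. Module $i$ contains the following states.
\begin{itemize}
\item $M$ \emph{clocks} in layer $h$. Each has two live actions, both leading to $\md$.
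\item A \emph{coin} in layer $h+J+1$. It moves to $\hi$ (outcome $+1$) or $\lo$ (outcome $-1$), with mean outcome $\mu_i=\tanh\vartheta_i$. A \emph{delay line}, which is a path of $J$ states, leads from layer $h+1$ to the coin.
\item \emph{Relays} $u_0,\dots,u_J$, with $u_j$ in layer $h+J-j$. Each has two live actions, $+$ and $-$.
\item \emph{Forks} $(j,g,\pm)$ for $1\le j\le J$ and $1\le g\le G$, in the layer after $u_j$. Each has two live actions. Each action leads into its own \emph{wire}, a path of $\ell$ states followed by $\md$.
\end{itemize}
Action $\pm$ at $u_j$ moves with probability $f$ to each fork $(j,g,\pm)$, if $j\ge1$. It also moves with probability $f$ to the first state of each wire of each fork $(j+1,g,\mp)$, if $j<J$. In addition, action $+$ at $u_0$ moves to the coin with probability $p$, and action $+$ at $u_J$ enters the delay line with probability $p$. All remaining probability goes to $\md$.

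A module has at most $2M$ states and ends before layer $H/2$. A layer contains at most $S/(4M)$ copies of each module state. So no layer has more than $S$ states.

\paragraph{Routing}
The initial state moves to the \emph{root} with probability $1/2$. It enters $\hi$, $\lo$ and the \emph{feeder} highway with probability $1/8$ each, the \emph{sprinkler} highway with probability $K^{-0.02}$, and $\md$ otherwise. The root has three live actions, $\test$, $\opt$ and $\sub$. Action $\sub$ leads to $\md$, and the other two enter highways of their own. The exits of the highways are set to produce the following probabilities.
\begin{itemize}
\item Per episode, the feeder delivers probability $2x/k_0$ to each clock and each fork, and $Wgx/(Gk_0)$ to the first state of each wire with index $g$.
\item Given $\test$, each clock is reached with probability $\theta/(8Mm)$ and each relay with probability $2Gx/k_0$.
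\item Given $\opt$, each coin is reached with probability $1/(2m)$.
\item The sprinkler spreads half of its mass uniformly over all other states in layers $3,\dots,H$.
\end{itemize}
In each case at most $3/4$ of the mass entering the highway leaves it, so such exits exist.

\paragraph{Rewards}
Live actions pay $1/2$, with these exceptions. In the last $\lfloor H/2\rfloor$ layers, $\hi$ pays $1/2+\Gamma/\lfloor H/2\rfloor$ and $\lo$ pays $1/2-\Gamma/\lfloor H/2\rfloor$. Action $\test$ pays $1/2-c_*$, and $\sub$ pays $1/2-\Delta$. All other actions pay $0$ and copy the transitions of a live action, except at coins, where they lead to $\md$. By \eqref{eq:sizes}, this MDP is level.

\subsection{Concentration of Events}
Let $\mathcal G$ be the event of Lemma~\ref{lem:warm}, intersected with all the w.h.p.\ events that we use. For every parameter vector, $\mathbb P(\mathcal G)\ge1-K^{-0.01}$. Pathwise claims below are made on $\mathcal G$. Conditional probabilities concern the current noise, given a past that satisfies those claims.

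Let $\hat\mu_i$ be the mean outcome of coin $i$ so far. The \emph{ideal values} $Q^\circ,V^\circ$ are the optimal values when only live actions are allowed, rewards are $R-1/2+w$, and transitions are the true ones with $\hat\mu_i$ in place of $\mu_i$.

\begin{lemma}\label{lem:ideal}
In a clean episode $k\ge K^{0.98}$, every live pair reachable from the root satisfies $|\oQ-Q^\circ-(H-h+1)/2|\le K^{-0.6}$.
\end{lemma}
\begin{proof}
Live pairs are unclipped and have counts at least $K^{0.8}$. By Lemma~\ref{lem:crude}, $|V^\circ|\lessapprox K^{-0.3}$ at all states reachable from the root, apart from those on $\hi$ and $\lo$. The latter are entered only deterministically or from a coin, where the ideal law is the empirical one. Empirical transition frequencies have $\ell_1$ error $\lessapprox K^{-0.4}$. Dividing by $n+1$ instead of $n$ costs $\lessapprox K^{-0.8}$. So each backup adds an error $\lessapprox K^{-0.7}$. In a clean episode $\oV$ is a maximum over live actions, and backward induction applies.
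\end{proof}

\paragraph{Counting rule}
Warm-up episodes, unclean episodes, sprinkler episodes and martingale fluctuations contribute $\lessapprox K^{0.98}$ to any count. If the difference of two ideal action values has conditional density $\lessapprox\sqrt K$, it lies within $2K^{-0.6}$ of zero in only $\lessapprox K^{0.9}$ episodes. So, up to an error $r$, we may compute counts as if transitions split in exact proportions and states satisfying this density bound followed the ideal values.

\paragraph{Fluctuation bound}
Let $q$ be the occupancy measure of a fixed live policy in the ideal MDP, started from some state or pair. Suppose that $n(z)\ge\max(r,cNq(z))$ whenever $q(z)>0$. Lemma~\ref{lem:ceil} and monotonicity give $q(z)\sigma(n(z))\le CB/N+Cq(z)BSA/K$. At most $HS$ pairs have $q(z)>0$, and $\sum q(z)^2\le H$. Hence
\begin{equation}\label{eq:fluct}
\operatorname{sd}\Big(\sum_zq(z)w(z)\Big)\le\frac{C\epsilon_0}{M^3}\Big(\frac{HSn_0}N+1\Big)\le
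\begin{cases}C\bs/M&\text{if }N\ge\nu_1,\\ \Delta/L&\text{if }N\ge\nu_2.\end{cases}
\end{equation}
Write $q_i$ for the occupancy of coin $i$. For $N\ge\nu_1$, Cauchy--Schwarz gives
\begin{equation}\label{eq:coins}
\Gamma\sum_iq_i|\hat\mu_i|\le\Gamma\vartheta_0+C\Gamma\sqrt{Lm/N}\le CL\bs/\sqrt M\le\gamma/100.
\end{equation}
The hypothesis holds for a root action played $N\ge\nu_1$ times, if the policy then always takes the more frequently played live action. Indeed, a trajectory meets at most two further choices, and every positive $q(z)$ is $\gtrapprox1$. It also holds on $\hi$, $\lo$ and $\md$ with $N=k\ge\nu_1$.

\section{The Test Phase}\label{app:test}
We measure time by $t=k/k_0$. The \emph{test phase} ends at episode $k_*=\lfloor(1-5\theta)k_0\rfloor$, and $t_*=k_*/k_0$.

\subsection{The Clocks and the Root}
At each clock write $\max(w_1,w_2)=w_2+(w_1-w_2)^+$, where action 2 is the more frequently played one. The terms $(w_1-w_2)^+$ contribute
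\[
D=\frac\theta{8Mm}\sum_{\text{clocks}}(w_1-w_2)^+
\]
to $Q^\circ(\test)$.

\begin{lemma}\label{lem:clock}
If $\nu_1\le k\le k_*$ then $D-c_*\ge0.9\gamma$. If $t\ge1+2\theta$ then $D-c_*\le-0.9\gamma$.
\end{lemma}
\begin{proof}
Up to $r$, a clock receives $2xt$ visits from the feeder and at most $2\theta xt$ through $\test$. Feeder visits are independent of the noise. They split evenly as long as one of the two actions has $\sigma\ge\bs/4$. During that period both counts lie in $[xt-r,(1+2\theta)xt+r]$. For $k\ge\nu_1$ we have $r\le\theta xt/10$.

The period includes the test phase, where the counts stay below $x$. There \eqref{eq:slow} and Lemma~\ref{lem:scale}(a) show that both standard deviations are at least $\sigma_*t^\kappa((1+2.1\theta)t)^{-2\kappa}\ge\sigma_*$.

For $t\ge1+2\theta$, either the period is over and both are below $\bs/4$, or both are at most $\sigma_*t^\kappa((1-0.1\theta)t)^{-2\kappa}\le\sigma_*(1+\theta)^{-\kappa}$. In either case they are at most $(1-\eta)\sigma_*$.

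Write $w_1-w_2$ as its standard deviation times a standard Gaussian $Z$. The average of $\sqrt2Z^+$ over the clocks is w.h.p.\ within $C\sqrt{L/(Mm)}$ of $1/\sqrt\pi$. The definitions of $c_*$ and $\gamma$ give both claims.
\end{proof}

\begin{lemma}\label{lem:open}
In all but $O(\nu_1)$ episodes of the test phase, the greedy policy chooses $\test$ at the root.
\end{lemma}
\begin{proof}
Let $k\ge\nu_1$. We bound $Q^\circ(\test)$ from below by fixing the actions at relays and forks. Choosing $-$ at all relays avoids the coins, and gives $D-c_*$ plus a centered Gaussian. So $Q^\circ(\test)\ge\gamma/2$ with conditional probability at least $1/3$. Once $\test$ has been played $\nu_1$ times, choose the more frequently played actions instead. Then \eqref{eq:fluct} and \eqref{eq:coins} give $Q^\circ(\test)\ge\gamma/2$ w.h.p.

By the same bounds, each of $\opt$ and $\sub$ has ideal value at most $\gamma/4$ once it has been played $\nu_1$ times. So they take at most $2\nu_1+r$ of the root visits with $Q^\circ(\test)\ge\gamma/2$. By episode $20\nu_1$ there are at least $19\nu_1/6-r$ such visits, so $\test$ has been played $\nu_1$ times. Afterwards $Q^\circ(\test)\ge\gamma/2$ in every episode. Thus $O(\nu_1)$ root visits do not play $\test$. The root is reached with probability $1/2$ independently of the noise, which gives the claim.
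\end{proof}

\subsection{Counts inside a Module}
Fix a module and let $t\le t_*$. Let $N_{j,\pm}$ be the action counts at $u_j$, and put
\[
y_j=\frac{N_{j,+}-N_{j,-}}{Gx},\qquad F_j=\E\big[\sgn\big(Q^\circ(u_j,+)-Q^\circ(u_j,-)\big)\,\big|\,\text{past}\big].
\]
We regard these as step functions of $t$.

At a fork, the two ideal action values are $Y_1$ and $Y_2$ plus a common term. Here $Y_b$ is the total noise on action $b$ and its wire. A relay has at most $Gxt+r$ visits, so a fork has at most $2x$. One action of the fork therefore has $\sigma\ge\bs$, and its feeder visits split evenly. Up to $r$,
\begin{equation}\label{eq:ranges}
\text{fork actions have counts in }[xt,(1+\theta)xt],\qquad\text{wires in }[xt,(1+2\theta+Wg/G)xt].
\end{equation}
In particular, all fork actions and all wires with $g=1$ have counts at most $x$. Their noise gives the density bound of the counting rule at every relay. With Lemma~\ref{lem:open} we obtain
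\begin{equation}\label{eq:ode}
N_{j,\pm}=\tfrac12Gx\,(t\pm y_j+O(\zeta)),\qquad y_j(t)=\int_0^tF_j+O(\zeta).
\end{equation}

\begin{lemma}[The first relay]\label{lem:first}
For $t\le1-2W$ we have $|y_0|\le2d$. If $\vartheta_i=\vartheta_0$, then $y_0\ge L^{-3}d$ on $[1-2W,t_*]$. If $\vartheta_i=-\vartheta_0$, then $y_0\le-L^{-3}d$ there.
\end{lemma}
\begin{proof}
No choice follows $u_0$, so the difference of its ideal values is Gaussian. Write $\lambda_k\tau$ for its standard deviation. Then $F_0=2\Phi(p\Gamma\hat\mu_i/(\lambda_k\tau))-1$.

Let $n$ be the count of the coin. After the warm-up, a wire with $g=1$ and Lemma~\ref{lem:floor} give
\[
\tau\ge p\max(\bs,\sigma(n))\ge\frac{cpH}{L\sqrt{\min(n,n_0)}}.
\]
Also $|\hat\mu_i|\le2L^4/\sqrt{\min(n,n_0)}$. Hence $|F_0|\le CL^5/M\le1/4$. By \eqref{eq:ode}, for $t\ge C\zeta$ we have $n\ge pN_{0,+}-r\ge1.4\,n_0t$, and so
\[
|\hat\mu_i-\mu_i|\le\vartheta_0L^{-3}/\sqrt t.
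\]
For $t\le1-2W$ all wire counts are at most $x$, so $\tau\ge2\tau_*$. Thus $|F_0|\le d(1+L^{-3}/\sqrt t)$, and integration gives the first claim.

Now let $\vartheta_i=\vartheta_0$. For $t\ge C\zeta$, the drift $F_0$ can be negative only when $t\le2L^{-6}$, and its negative part integrates to at most $2L^{-3}d$. On $[1-3W,1-2W]$, Lemma~\ref{lem:scale}(b) applies to the wires, the coin and both actions of $u_0$. The highways contribute at most $\bs\le\tau_*$ to $\tau$, by \eqref{eq:fluct}. So $\tau\le C\tau_*$ and $F_0\ge cd$ there. From time $1-2W$ on, $y_0\ge cWd-2L^{-3}d-C\zeta\ge L^{-3}d$. The case $-\vartheta_0$ is the same with signs reversed.
\end{proof}

Now let $1\le j\le J$ and $v_g=1+3\theta/4+Wg/G$. If all visits to fork $(j,g,\pm)$ split evenly, its action counts and wire counts would be
\begin{equation}\label{eq:even}
xt+\tfrac f2N_{j,\pm}\qquad\text{and}\qquad xt(1+Wg/G)+\tfrac f2N_{j,\pm}+fN_{j-1,\mp}.
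\end{equation}
By \eqref{eq:ode} these are within $O(\zeta x)$ of
\begin{equation}\label{eq:nominal}
\bar n_\pm=x\Big[\Big(1+\frac\theta4\Big)t\pm\frac\theta4y_j\Big],\qquad\bar n_{g,\pm}=x\Big[v_gt\mp\frac\theta4(2y_{j-1}-y_j)\Big].
\end{equation}
Put $\rho_{g,\pm}^2=\sigma(\bar n_\pm)^2+\ell\,\sigma(\bar n_{g,\pm})^2$.

\begin{lemma}[Drift of the later relays]\label{lem:drift}
For $t'\le t\le t_*$,
\[
\Big|y_j(t)-y_j(t')-\int_{t'}^t\tilde F_j\Big|\le L^{-6}d_j.
\]
Here $\tilde F_j=0$ for $t\le C\zeta$. At later times, with independent standard Gaussians $Z,Z_g,Z'_g$,
\[
\tilde F_j=\E\sgn\Big(\tau Z+\frac f{\sqrt2}\sum_g\big(\rho_{g,+}|Z_g|-\rho_{g,-}|Z_g'|\big)\Big),\qquad\tau^2\ge\frac{f^2}2\sum_{g,\pm}\rho_{g,\pm}^2\ge\frac{\tau_*^2}G,
\]
for some $\tau$ determined by the past. If $t\ge1-2W$ and $N_{j,\pm}\ge Gx/3$, then $\tau\le C\tau_*$.
\end{lemma}
\begin{proof}
We first show that the two branches of a fork have nearly equal variances at most times. Fix a fork, and let $\iota x$ be the largest difference between its action counts during the test phase. Let $\chi(t)$ be the total variation distance between the conditional law of $(Y_1,Y_2)$ and $\mathcal N(0,\lambda_k^2\rho_{g,\pm}^2)^{\otimes2}$.

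The actual counts and those in \eqref{eq:nominal} lie within $C(\iota+\zeta)x$ of \eqref{eq:even}. The distance between two centered Gaussians is at most the absolute logarithm of their variance ratio. Since fork actions have $\sigma\ge\bs$, it follows that $\chi$ is at most a constant times the oscillation of
\[
\log\max(\sigma,\bs)\qquad\text{and}\qquad\log(\bs^2+\ell\sigma^2)
\]
over these two windows of counts, intersected with $[K^{0.8},\infty)$. On that half-line both functions are monotone, with total variation at most $L$. The centers \eqref{eq:even} increase at rate at least $x$. Therefore $\int\chi\le CL(\iota+\zeta)$.

The choice at $u_j$ depends on $(Y_1,Y_2)$ only through their maximum. If they were exchangeable, the visits sent by $u_j$ would split evenly in conditional mean. These visits arrive at rate at most $\theta x$, and by Lemma~\ref{lem:open} the choice at the root affects $O(\zeta x)$ of them. So $\iota\le C\zeta+C\theta\int\chi$. Since $\theta L$ is small, $\iota\le C\zeta$ and $\int\chi\le CL\zeta$.

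Replacing the laws at all $2G$ forks thus changes $\int F_j$ by at most $CGL\zeta$. For $j=J$ we also delete the mean $p\Gamma\hat\mu_i$ of the route to the coin. By the bound on $\hat\mu_i$ in Lemma~\ref{lem:first} and the lower bound on $\tau$ below, this costs at most $C\sqrt G\,d$. By \eqref{eq:sizes}, these errors and that of \eqref{eq:ode} total at most $L^{-6}d_j$.

The maximum of two independent $\mathcal N(0,\rho^2)$ variables has the law of $\rho(Z+|Z'|)/\sqrt2$. Divide by $\lambda_k$ and collect all Gaussian terms into $\tau Z$. This gives the formula and the first lower bound on $\tau$. The terms with $g=1$ give the second.

For the last claim, Lemma~\ref{lem:scale}(b) applies to all module pairs involved. When $j=J$, the delay line and the coin have counts at least $pN_{J,+}-r\ge n_0$. The highways are covered by \eqref{eq:fluct}.
\end{proof}

\subsection{Amplification}
\begin{lemma}\label{lem:sign}
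Let $a_g\ge b_g\ge0$, $\tau>0$ and $\tau^2\ge\sum b_g^2$. Put $\delta=\sum(a_g-b_g)$. Then
\[
\E\sgn\Big(\tau Z+\sum_g(a_g|Z_g|-b_g|Z_g'|)\Big)\ge c\min(1,\delta/\tau).
\]
Adding inside the sign a variable $U$ that depends only on $(Z_g,Z'_g)_g$ changes the left side by at most $\E|U|/\tau$.
\end{lemma}
\begin{proof}
Let $X=\sum b_g(|Z_g|-|Z'_g|)$ and $Y=\sum(a_g-b_g)|Z_g|$. Since $X$ is symmetric, the expectation equals $2\,\mathbb P(-Y<\tau Z+X\le0)$. Paley--Zygmund gives $\mathbb P(Y\ge\delta/3)\ge0.15$, and Chebyshev gives $\mathbb P(|X|>4\tau)\le1/16$. When $Y\ge\delta/3$ and $|X|\le4\tau$, the admissible values of $Z$ include an interval of length $\min(1,\delta/(3\tau))$ inside $[-5,4]$. The last claim follows from the bound on the density of $Z$.
\end{proof}

\begin{lemma}\label{lem:amp}
At episode $k_*$, the following hold whatever the parameters of the other modules are. Every live pair of module $i$ outside the clocks has $\sigma\le C\bs$. The coin has count $n_i\ge n_0$, and
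\[
n_i\ge(4+L^{-9})n_0\ \text{ if }\vartheta_i=\vartheta_0,\qquad n_i\le(4-L^{-9})n_0\ \text{ if }\vartheta_i=-\vartheta_0.
\]
\end{lemma}
\begin{proof}
\emph{Step 1: each relay at most doubles the imbalance.}
Suppose $y_j\le\min(0,2y_{j-1})$. Then \eqref{eq:nominal} gives $\rho_{g,+}\ge\rho_{g,-}$ for all $g$, so $\tilde F_j\ge0$ by Lemma~\ref{lem:sign}. Assume that $y_{j-1}\ge-b$ up to some time, with $b\geq0$. Applying Lemma~\ref{lem:drift} from the last moment at which $y_j\ge-2b$ gives $y_j\ge-2b-L^{-6}d_j$ up to that time. The same holds with signs reversed. By induction from Lemma~\ref{lem:first},
\[
|y_j|\le(2+jL^{-6})d_j\le3d_j\qquad(t\le1-2W).
\]
If $\vartheta_i=\vartheta_0$, the same induction gives $y_j\ge-3d_j$ up to time $t_*$.

Counts never decrease, so $N_{j,\pm}\ge Gx/3$ from time $1-2W$ on. The coin and the delay line then have counts at least $n_0$. Together with \eqref{eq:ranges} and Lemma~\ref{lem:scale}(b), this proves the claims that hold for every $\vartheta_i$.

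\emph{Step 2: a lower bound on the drift.}
Put $\delta_j=L^{-4}d_j/4$. Consider a time $t\ge1-W$ at which $y_j\le d_j$ and $2y_{j-1}-y_j\ge\delta_j$. Let $\phi(u)$ be $\sigma(xu)/\bs$ truncated to $[1-\eta,1]$. By Lemma~\ref{lem:scale}(a), $\phi=1$ for $u\le1$ and $\phi=1-\eta$ for $u\ge1+\theta$. Define
\begin{align*}
\Psi(t)&=\sum_g\big[\phi(v_gt-\theta\delta_j/4)-\phi(v_gt+\theta\delta_j/4)\big],\\
\omega(t)&=\sigma\big(x[(1+\theta/4)t-\theta d_j]\big)-\sigma\big(x[(1+\theta/4)t+\theta d_j]\big).
\end{align*}
Since $y_j\le d_j$, we have $\sigma(\bar n_+)\ge\sigma(\bar n_-)-\omega$. Hence
\[
\rho_{g,+}+\omega\ge\sqrt{\sigma(\bar n_-)^2+\ell\,\sigma(\bar n_{g,+})^2}\ge\rho_{g,-}.
\]
If the $g$th term of $\Psi$ is positive, then $\sigma(\bar n_{g,+})\ge\bs/2$, while $\sigma(\bar n_-)\le C\bs$. The slack in the second inequality is then at least $\sqrt\ell\,(\sigma(\bar n_{g,+})-\sigma(\bar n_{g,-}))/4$. This is at least $\sqrt\ell\,\bs/4$ times that term.

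Apply Lemma~\ref{lem:sign} with $\rho_{g,+}+\omega$ in place of $\rho_{g,+}$, and then remove $\omega$ by its last claim. Using $\tau_*/\sqrt G\le\tau\le C\tau_*$ and $\ell=G^2$, we get
\begin{equation}\label{eq:gain}
\tilde F_j\ge c\min(1,\Psi/\sqrt G)-\omega/\bs.
\end{equation}
The last term is small on average. Telescoping and Lemma~\ref{lem:scale}(b) give $\int_{1-W}^{t_*}\omega/\bs\le C\theta d_j\le L^{-6}d_j$.

\emph{Step 3: averaging over a time slot.}
Let $t_j=1-W/2+jW/(4L)$ and $I=[t_{j-1},t_j]$. The rates $v_g$ have spacing $W/G$. So for at least $G|I|/(2W)$ indices $g$, the interval $v_gI$ contains $[1-\theta,1+2\theta]$. Each such index contributes at least $\eta\theta\delta_j/4$ to $\int_I\Psi$. The average of $\Psi$ over $I$ is therefore at least $\bar\Psi=\eta\theta\delta_jG/(8W)$.

At any one time, a point lies in at most $1+\theta\delta_jG/W$ of the intervals that define $\Psi$. So $\Psi\le\eta+8\bar\Psi$, and $\min(1,\Psi/\sqrt G)\ge\Psi/\max(\sqrt G,\eta+8\bar\Psi)$. Since $\bar\Psi/\sqrt G\ge L^{20}\delta_j$ and $d_j\le L^{-5}$,
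\begin{equation}\label{eq:slot}
\int_Ic\min(1,\Psi/\sqrt G)\ge c'L^{-3}\min(1,L^{20}\delta_j)\ge5d_j.
\end{equation}

\emph{Step 4: each relay nearly doubles the imbalance.}
Let $\vartheta_i=\vartheta_0$ and $a_j=L^{-3}d_j(1-j/(2L))$, so that $2a_{j-1}=a_j+2\delta_j$. We claim that $y_j\ge a_j$ on $[t_j,t_*]$. Lemma~\ref{lem:first} gives the case $j=0$.

Assume the claim for $j-1$. Then \eqref{eq:gain} holds whenever $t\ge t_{j-1}$ and $y_j\le a_j+\delta_j$. If $y_j$ stayed at or below this level throughout $I$, then by \eqref{eq:slot} and Lemma~\ref{lem:drift} it would increase by more than $4d_j$. This is impossible, because it starts at or above $-3d_j$. So $y_j$ exceeds the level at some time in $I$. During any later excursion below the level it loses at most $2L^{-6}d_j\le\delta_j$. This proves the claim.

In particular, $y_0+y_J\ge a_J\ge L^{-8}/4$ at time $t_*$. For $\vartheta_i=-\vartheta_0$ the same proof with signs reversed gives $y_0+y_J\le-L^{-8}/4$. Finally, Lemma~\ref{lem:open} and \eqref{eq:ode} give
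\[
n_i=p(N_{0,+}+N_{J,+})+O(\nu_1/m+r)=4n_0+2n_0(y_0+y_J)+O(\theta n_0).\qedhere
\]
\end{proof}

\section{Final Bound on Theorem~\ref{thm:main}}\label{app:final}
Draw $\vartheta_1,\dots,\vartheta_m$ independently and uniformly from $[-\vartheta_0,\vartheta_0]$.

\begin{lemma}[Negative bias]\label{lem:bias}
With probability at least $L^{-14}$, the event $\mathcal G$ holds and, at episode $k_*$,
\[
\frac1m\sum_i(\hat\mu_i-\mu_i)\le-\frac{L^{-14}}{\sqrt{n_0}},\qquad\Big|\frac1m\sum_i\mu_i\Big|\le\frac{L^{-15}}{\sqrt{n_0}}.
\]
\end{lemma}
\begin{proof}
At episode $k_*$ put $U_i=1/\max(n_i,n_0)$ and $\varepsilon_i=n_i(\hat\mu_i-\mu_i)U_i$. The likelihood of the history depends on $\vartheta_i$ only through the factors $e^{\vartheta_iX}/(2\cosh\vartheta_i)$, one for each outcome $X$ of coin $i$. Its logarithmic derivative is $n_i(\hat\mu_i-\mu_i)$. Hence $\partial_{\vartheta_i}\E_\vartheta U_i=\E_\vartheta\varepsilon_i$. Integrate over the parameters and apply Lemma~\ref{lem:amp}. Since $U_i\le1/n_0$ also off $\mathcal G$,
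\[
\E\varepsilon_i=\frac{\E[U_i\mid\vartheta_i=\vartheta_0]-\E[U_i\mid\vartheta_i=-\vartheta_0]}{2\vartheta_0}\le-\frac{cL^{-9}}{\vartheta_0n_0}=-\frac{cL^{-13}}{\sqrt{n_0}}.
\]
We have $|\varepsilon_i|\le2$ always, and $|\varepsilon_i|\le2\sqrt{L/n_0}$ w.h.p. So the average of the $\varepsilon_i$ is at most $-L^{-14}/\sqrt{n_0}$ with probability at least $cL^{-13.5}$. On $\mathcal G$ we have $\varepsilon_i=\hat\mu_i-\mu_i$. The second inequality of the lemma holds w.h.p.\ by Hoeffding's inequality.
\end{proof}

\begin{lemma}[The bias persists]\label{lem:trap}
On the event of Lemma~\ref{lem:bias}, action $\opt$ is played $O(\nu_2)$ times in all $K$ episodes.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:open} covers the test phase. After it, stop as soon as $\opt$ has been played $4\nu_2$ more times or $\test$ has been played $9\theta k_0$ more times. We show that this never happens.

Before stopping, each coin receives $O(\theta n_0)$ new samples. So $\hat\mu_i$ moves by at most $C\sqrt{\theta L/n_0}$. The conditional mean of $Q^\circ(\opt)$ is $\frac\Gamma{2m}\sum\hat\mu_i$, which stays below $-L\Delta/4$. Once $\opt$ has count at least $\nu_2$, \eqref{eq:fluct} gives
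\[
Q^\circ(\opt)\le-4\Delta.
\]

Next let $t\ge1+2\theta$. By Lemma~\ref{lem:amp}, every relay has ideal value at most $C\ell\sqrt L\,\bs$. Given $\test$, the relays have total probability at most $LG/M$, so they contribute at most $\gamma/10$. The rest of $Q^\circ(\test)$ is $D-c_*$ plus a centered Gaussian covered by \eqref{eq:fluct}. Lemma~\ref{lem:clock} gives
\[
Q^\circ(\test)\le-\gamma/2\le-4\Delta.
\]

Call a root visit after $k_*$ \emph{decisive} if $\max(Q^\circ(\test),Q^\circ(\opt))\le-3\Delta$. By Lemma~\ref{lem:ideal}, every clean play of $\opt$ at count at least $\nu_2$ is decisive. So is every clean play of $\test$ at a time $t\ge1+2\theta$.

We have $Q^\circ(\sub)=-\Delta+w(\sub)+V^\circ(\md)$. By \eqref{eq:fluct}, this is at least $-2\Delta$ if $w(\sub)\ge0$ or if $\sub$ has count at least $\nu_2$. A clean decisive visit then plays $\sub$. Given the past, whether an episode has a decisive visit is independent of $w(\sub)$. So, up to $r$, at least half of the decisive visits play $\sub$ until its count reaches $\nu_2$, and all clean ones do afterwards. At most $2\nu_2$ decisive visits therefore play another action.

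Thus $\opt$ gains at most $3\nu_2+r$ plays, and $\test$ gains at most $8\theta k_0+2\nu_2$. Neither threshold is reached.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on the event of Lemma~\ref{lem:bias}. The true value of $\opt$ exceeds that of $\sub$ by $\Delta+\frac\Gamma{2m}\sum\mu_i\ge\Delta/2$. It exceeds that of $\test$ by at least $c_*-2\Gamma\vartheta_0\ge\Delta/2$. Dead actions have larger gaps. By Lemma~\ref{lem:trap}, at least $K/3$ root visits do not play $\opt$. Averaged over the parameters, the expected regret is at least
\[
L^{-14}\cdot\frac K3\cdot\frac\Delta2=\frac{K\epsilon_0}{6L^{29}M}>\bar R.
\]
Some fixed parameter vector attains at least this average, which contradicts \eqref{eq:hyp}. Hence $\mathfrak R>K\epsilon_0/M^3$. Since $M^3$ is a fixed power of $L$, the theorem follows.
\end{proof}

\section{Proof of Proposition~\ref{prop:upper}}
Let $\rho=1/(H\sqrt{n_0})$ and $B'=L\sqrt{HS}/\rho$. Take $\sigma(n)=B'/(n+1)$, $\lambda_k=1$ and $\alpha_k=B'/H$. Let $\mathbb V(z)$ be the variance of the reward plus the next optimal value at $z$. By Bernstein's inequality, w.h.p.\ in every episode,
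\[
|e(z)|\le\rho\mathbb V(z)+\frac{CL}{\rho(n(z)+1)},\qquad|\hat P(s'|z)-P(s'|z)|\le\frac{P(s'|z)}H+\frac{CHL}{n(z)+1}.
\]
The exceptional events, including Gaussian tails, contribute $O(1)$ to the regret.

For a policy, let $q$ and $\hat q$ be its occupancy measures in the true and empirical MDPs, stopped after the first clipped pair. Put $\xi(z)=CH^4SL/(n(z)+1)$ at unclipped pairs and $\xi(z)=0$ at clipped ones. For $0\le U\le H^3$, unclipped pairs satisfy $|\langle\hat P-P,U\rangle|\le\langle P,U\rangle/H+\xi$. Unrolling this over the layers gives, for $0\le u\le H^2$,
\begin{equation}\label{eq:occ}
\tfrac13\langle q,u\rangle-\langle q,\xi\rangle\le\langle\hat q,u\rangle\le3\langle q,u\rangle+3\min(\langle q,\xi\rangle,\langle\hat q,\xi\rangle).
\end{equation}
Also $\langle q,\mathbb V\rangle\le CH^2$. Indeed, along a trajectory the martingale with these conditional variances sums to the return minus $V^*(s_1)$ plus the total gap. The total gap has second moment at most $2H^2$, because its expected remainder is always at most $H$.

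Fix an episode and condition on its past. Let $X=\oV(s_1)-V^*(s_1)$. By \eqref{eq:sim},
\[
X=\max_\pi\langle\hat q^\pi,\psi-\gap\rangle,
\]
where $\psi=w+e$ at unclipped pairs and $\psi\in[0,H]$ at clipped ones. Unclipped pairs have $\sigma\le H$, and clipped pairs have $\sigma\ge H/2$. So $|\psi|\le\rho\mathbb V+C\sqrt L\min(H,\sigma)$. Put $b_k=\rho H^2+\sqrt L\langle q^{\pi^k},\sigma\rangle$. Since $\xi\le\sigma$, \eqref{eq:occ} gives
\[
V^*(s_1)-V^{\pi^k}(s_1)\le\langle q^{\pi^k},\gap\rangle+2\langle q^{\pi^k},\sigma\rangle\le Cb_k-3X.
\]

Now take $\pi=\pi^*$ in the maximum. By \eqref{eq:occ} and $\xi\le L/(\rho(n+1))$,
\[
X\ge-C\rho H^2+\sum_{z\text{ unclipped}}\hat q^{\pi^*}(z)\Big(w(z)-\frac{C\sigma(n(z))}{\sqrt{HS}}\Big).
\]
The sum has at most $HS$ terms. By Cauchy--Schwarz, its mean is at least $-C$ times its standard deviation. So $X\ge-C\rho H^2$ with probability at least $c$.

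Let $X'$ be computed from an independent copy $w'$ of the noise. Then $(X-X')^+$ is at most the sum of $\hat q^{\pi^k}|w-w'|$ over unclipped pairs, which is at most $Cb_k$ by \eqref{eq:occ}. Independence gives $\E(X-X')^+\ge c(-C\rho H^2-\E X)$. Hence $-\E X\le C\,\E b_k$, and the expected regret of the episode is at most $C\,\E b_k$.

Finally, $\sum_k\E\langle q^{\pi^k},1/(n+1)\rangle\le HSAL$. Therefore
\[
\mathfrak R\le CK\rho H^2+CL^{3/2}HSAB'\le CL^{5/2}K\epsilon_0.\qquad\square
\]

\end{document}
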